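# When Does the Community-Detection SDP Return a Simplex?

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-supervised semidefinite program (SDP) of Kushnir and Mirabelli only asks an unlabeled node to be a unit vector, yet its output is rounded to a regular simplex. For $r\ge4$ communities and no labels, the noiseless program has a continuum of solutions, some of which merge communities. We determine which one is selected in the symmetric Stochastic Block Model (SBM) with diverging signal-to-noise ratio. The answer depends on $s=(p-q)^2/(q(1-q))$, where $p$ and $q$ are the edge probabilities.

When $s\to0$, the noise itself selects the regular simplex. Rounding then attains the optimal error exponent and the exact recovery threshold, with no entrywise constraints and no refinement step. When $s$ stays positive, as in dense graphs, the limiting geometry is random. With four communities the SDP then merges them in pairs with an explicit probability, which tends to about $0.64$ as $s\to\infty$. We also determine how many label queries restore the simplex.

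## 1 Introduction

Semidefinite relaxations are among the main tools for community detection. For two balanced communities, the relaxation of Goemans and Williamson [2], supplemented only by a balancing term, is statistically optimal. It reaches the exact recovery threshold [4, 10] and the optimal error exponent [9]. Two-community versions with revealed labels are studied in [12, 13].

For more communities, the established guarantees add an inequality for every pair of nodes, following Frieze and Jerrum [3]. With these $\Theta(n^2)$ constraints, the exact recovery threshold is reached in [4, 5, 6]. Partial recovery is proved in [7, 8], with an unspecified constant in the error exponent of [8]. The optimal exponent was identified in [14] and is attained in [15] by refining an initial clustering. Refinement is also used after the SDP in [16], for logarithmically many communities. The program with diagonal constraints alone is applied to $r$ communities in [11], where its value is used to test for their presence.

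The active learner of Kushnir and Mirabelli [1] makes a bolder use of this lighter program. It pins the labeled nodes to vertices of a regular simplex, leaves the other nodes free on the sphere, and rounds to a simplex. The analysis in [1] treats two communities, while the experiments use up to six. We ask why the output should resemble a simplex at all. Without labels the program is not even told $r$. On the expected graph it is indifferent among all placements of the communities at unit vectors summing to zero.

In this paper we show that two random effects break the tie. First, each node tilts toward the communities in which it happens to have extra neighbors. The gain from these tilts is largest at the regular simplex. Second, the total edge counts between communities fluctuate, which pushes the solution in a random direction. The first effect dominates in sparse graphs, and the second competes with it in dense graphs. Selection by fluctuations is known in magnetism as *order by disorder* [17], and Henley [18] observed that quenched disorder favors non-collinear spins. To our knowledge the effect has not previously been identified or proved for a community-detection SDP.

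Our main theorem reduces the SDP to a convex problem on $r\times r$ matrices, in which queries enter only through the number of labels from each community. We deduce that, for $s\to0$, the pairwise inequalities of [4, 5, 6, 8] are unnecessary in the symmetric model. We also extend the optimal SDP error exponent of [9] to any fixed number of communities, without its assumption that $p/q$ is bounded. In the much easier dense regime we show that the same SDP can misclassify half of the nodes, and that four queries can correct all of them. Full proofs are in Appendix A.

## 2 SBM and the Semi-Supervised SDP

We begin with the model and the program.

**Definition 1.** (Symmetric SBM) Fix $r\ge3$. The $n=rN$ nodes are split into communities $V_1,\dots,V_r$ of size $N$, and $c(i)$ is the community of node $i$. Edges are independent, with probability $p=a/n$ within a community and $q=b/n$ otherwise. Throughout, $1\le b<a\le n/2$ and
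$$\mathrm{SNR}=\frac{(a-b)^2}{r(a+(r-1)b)}\to\infty,$$
arbitrarily slowly. We set
$$\mu=N(p-q),\qquad s=\frac{(p-q)^2}{q(1-q)},\qquad I=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).$$

**Definition 2.** (Tilted SBM) Let $t$ be a fixed symmetric $r\times r$ matrix with zero diagonal. The tilted model changes the edge probability between $V_c$ and $V_d$ to $q+2q(1-q)t_{cd}/\mu$. The symmetric model (SSBM) is the case $t=0$.

Let $A$ be the adjacency matrix and $J$ the all-ones matrix. The likelihood matrix of [1] has entries $\log\frac pq$ on edges and $\log\frac{1-p}{1-q}$ on non-edges. It is a positive multiple of $A-\tau J$, where
$$\tau=\log\frac{1-q}{1-p}\Big/\log\frac{p(1-q)}{q(1-p)}\in(q,p).$$
A *regular simplex* is a tuple $u_1,\dots,u_r$ of unit vectors with pairwise inner products $-1/(r-1)$. We write $G^\triangle$ for its Gram matrix. All vectors live in a Euclidean space of sufficiently large dimension.

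**Definition 3.** (Semi-supervised SDP [1]) Given a labeled set $L$ and a regular simplex $u$, the program is
$$\max\ \langle A-\tau J,X\rangle\quad\text{over}\quad X_{ij}=\langle x_i,x_j\rangle,\quad |x_i|=1,\quad x_i=u_{c(i)}\ \text{ for } i\in L. \tag{1}$$

The set $L$ may be chosen by any querying rule, adaptive or not, subject to a deterministic budget $|L|\le Q=o(n)$. We put $k_c=|L\cap V_c|$ and $k=\min_ck_c$.

**Definition 4.** (Geometry) The centroids of $x$ are $m_c=N^{-1}\sum_{i\in V_c}x_i$. The *geometry* of $x$ is their Gram matrix $\Gamma$. The set of *balanced geometries* is
$$\mathcal K=\{G\in\mathbb R^{r\times r}:\ G\succeq0,\ G_{cc}=1,\ G\mathbf 1=0\}.$$

Let $\bar A$ be the mean of $A$ in the SSBM. In both models put $W=A-\bar A$ and $\omega=(\tau-q)/(p-q)$. Up to an additive constant, the objective of (1) equals
$$H(x)=-N\mu\sum_c(1-|m_c|^2)-\omega N\mu\Big|\sum_cm_c\Big|^2+\langle W,X\rangle. \tag{2}$$

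**Remark 1.** If $W=0$ and $L=\emptyset$, then by (2) every point of $\mathcal K$ is the geometry of a maximizer. This set has dimension $r(r-3)/2$. For $r=4$ it is a triangle with center $G^\triangle$, and each of its three corners merges the communities in pairs.

Constants $C$ depend only on $r$ and $t$ unless stated otherwise. Norms of $r\times r$ matrices are Frobenius norms, and "w.h.p." means with probability tending to one. We use the scales
$$\nu=Nq(1-q),\qquad \kappa=\frac{N\nu}{\mu}=\frac\mu s,\qquad \delta=\frac{\sqrt a}{\mu}.$$
For large $n$ they satisfy (Appendix A.1)
$$\delta^{-2}\asymp\mathrm{SNR}\asymp NI,\qquad NI\le a,\qquad \frac ab\le\frac C{\delta^2},\qquad \sqrt\delta\le\omega\le1,\qquad \frac{1+s}{Ns}\le2\delta^2. \tag{3}$$

## 3 Simplex Selection

Let $e_{cd}$ be the number of edges between $V_c$ and $V_d$. Define $T_{cc}=0$ and
$$T_{cd}=\frac{e_{cd}-N^2q}{2\kappa}\qquad(c\ne d).$$
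A mean and variance computation gives $T=t+O_P(\sqrt s)$. In the SSBM, $T=\frac{\sqrt s}2\xi$, where the $\xi_{cd}$ with $c<d$ are independent and asymptotically standard normal.

For a positive semidefinite $G$ with unit diagonal, define the *label cost*
$$\phi(G)=\min\Big\{\sum_ck_c|v_c-u_c|^2:\ v_1,\dots,v_r\text{ have Gram matrix }G\Big\}.$$

**Theorem 1.** (Geometry) In the symmetric or tilted SBM, the following hold uniformly over the maximizers of (1).

1. The communities concentrate: $\sum_i|x_i-m_{c(i)}|^2=o_P(n)$.
2. The distance to the simplex satisfies
$$\|\Gamma-G^\triangle\|\le\frac{2\|T\|}{1+sk/(8r)}+o_P(1).$$
If $sk\to\infty$ in probability, then also $\max_c|m_c-u_c|=o_P(1)$.
3. If $sQ=O(1)$, then $\Gamma=G^\circ+o_P(1)$, where $G^\circ$ is the unique minimizer over $\mathcal K$ of
$$\Psi(G)=\|G-T\|^2+s\,\phi(G).$$

In particular, in the SSBM without labels,
$$\Gamma=\operatorname{Proj}_{\mathcal K}\Big(\frac{\sqrt s}2\,\xi\Big)+o_P(1),$$
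where $\operatorname{Proj}$ is Euclidean projection. The regular simplex is the projection of zero.

**Proof sketch:** Suppose the communities point in directions $v_c$ with Gram matrix $G$. Each node feels a random force orthogonal to its direction. Lemma 2 shows that yielding to these forces gains $\kappa(r^2-\|G\|^2)$ in total, while the edge counts contribute $2\kappa\langle T,G\rangle$. The sum is $-\kappa\|G-T\|^2$ plus a constant. Lemma 3 turns this into matching upper and lower bounds on $H$, with the errors controlled by Lemma 1.

We now state these auxiliary results. Let $g_{id}=\sum_{j\in V_d}W_{ij}$ and $|g_i|_1=\sum_d|g_{id}|$. Delete every edge that has an endpoint of degree above $10a$. Let $R$ be the number of deleted edges, let $A'$ be the remaining adjacency matrix, and put $W'=A'-\bar A$. The deletion is used only in the analysis.

**Lemma 1.**

(a) $\mathbb ER\le ne^{-7a}$. For a constant $C_0$, the event $\Omega=\{\|W'\|_{\rm op}\le C_0\sqrt a\}$ holds w.h.p.

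(b) For $d,e\ne c$,
$$\sum_{i\in V_c}g_{id}g_{ie}=N\nu\big(\mathbf 1_{d=e}+o_P(1)\big),\qquad \sum_{i\in V_c}g_{id}^4=O_P(N\nu^2).$$

(c) $R+\sum_i|g_i|_1\mathbf 1\{|g_i|_1>\delta^{1/5}\mu\}=o_P(\kappa)$.

**Lemma 2.** Let $x_i$ and $v_c$ be arbitrary unit vectors, and let $G$ be the Gram matrix of $v$. For $i\in V_c$ put
$$y_i=x_i-v_c,\qquad z_i=\frac1\mu\sum_{d\ne c}g_{id}(v_d-G_{cd}v_c).$$
Let $w_0=\sum_ig_{i\,c(i)}$. Uniformly in $x$, $v$ and $L$,
$$\langle W,X\rangle=w_0+2\kappa\langle T,G\rangle+2\mu\sum_i\langle z_i,y_i\rangle+o_P(1)\Big(\kappa+\mu\sum_i|y_i|^2\Big), \tag{4}$$
$$\mu\sum_i|z_i|^2=\kappa\big(r^2-\|G\|^2+o_P(1)\big), \tag{5}$$
$$\mu\sum_i|z_i|^4+\mu\sum_{i\in L}|z_i|^2+\frac\mu N\Big|\sum_iz_i\Big|^2=o_P(\kappa). \tag{6}$$

**Lemma 3.** For a maximizer of (1), $1-|m_c|=O_P(\delta)$. Put $v_c=m_c/|m_c|$, let $G$ be their Gram matrix, and let $\zeta=|\sum_cv_c|$. Then $\zeta=o_P(1)$.

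Write $D(v)=s\sum_ck_c|v_c-u_c|^2$. There is $\epsilon=o_P(1)$ such that, for all unit vectors $v'_c$ whose Gram matrix $G'$ lies in $\mathcal K$,
$$\|G-T\|^2+(1-\epsilon)D(v)+\tfrac12\omega Ns\,\zeta^2\le\|G'-T\|^2+(1+\epsilon)D(v')+\epsilon. \tag{7}$$

## 4 Rounding to the Simplex

The *best-fit simplex* of [1] is found in two steps. One runs $K$-means with $r$ centers on the $x_i$, and then takes the regular simplex closest to these centers in total squared distance. We allow any constant-factor approximation for $K$-means. *Rounding* assigns each unlabeled node to its nearest simplex vertex.

**Theorem 2.** (Error Exponent) In the SSBM, suppose that $\Gamma\to G^\triangle$ in probability. Then the best-fit simplex $\hat u$, suitably indexed, satisfies $\max_c|\hat u_c-m_c|=o_P(1)$. For every fixed $\varepsilon>0$, rounding to any regular simplex with this property misclassifies w.h.p. at most
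$$n\,e^{-(1-\varepsilon)nI/r}+C_\varepsilon\frac{|L|}{\mathrm{SNR}} \tag{8}$$
nodes.

The exponent $nI/r$ is the minimax exponent for communities of nearly equal size [14]. Once every community has a label, the algorithm of [1] rounds to the label simplex $u$ instead. By Theorem 1(2), this choice is also covered when $sk\to\infty$.

**Proof sketch:** The geometry is very sensitive to the graph, so we do not perturb the SDP directly. Once the centroids are frozen, the optimality equations become a contraction, apart from rare nodes with a small local field. Lemma 4 analyzes this contraction simultaneously for all centroids in an exponentially fine net. The true solution is then compared with the nearest member of the net.

The leave-one-out step follows [19]. Its combination with a truncated normalization map and a grid is borrowed from work on phase synchronization [20].

Fix $\eta\in(0,1/10)$, a regular simplex $u$ in $\mathbb R^{2r}$, and a deterministic sequence $\varepsilon_n\to0$. Let $\mathcal N$ be a deterministic set of $e^{O(NI)}$ tuples $\theta\in(\mathbb R^{2r})^r$ with $|\theta_c-u_c|\le\varepsilon_n$ for all $c$. The map $\chi(f)=f/\max(|f|,\eta)$ is $\eta^{-1}$-Lipschitz. On $\Omega$ and for large $n$, the system
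$$x_i^\theta=\chi(F_i^\theta),\qquad F_i^\theta=\theta_{c(i)}+\frac1\mu\sum_jW'_{ij}x_j^\theta \tag{9}$$
is therefore a contraction with factor $C_0\delta/\eta\le1/2$, and it has a unique solution.

**Lemma 4.** In the SSBM, call node $i$ *bad* if it is an endpoint of a deleted edge, or if $\langle F_i^\theta,u_{c(i)}-u_d\rangle\le4\eta$ for some $\theta\in\mathcal N$ and $d\ne c(i)$. For large $n$, with $C$ independent of $\eta$,
$$\mathbb P(\Omega\text{ holds and }i\text{ is bad})\le\exp\big(-(1-C\eta\log\tfrac1\eta)NI\big).$$

## 5 Sample Complexity Analysis

We now ask how many labels the SDP needs. The answer depends on whether $s$ vanishes.

### 5.1 The $s\to0$ case

This case includes all graphs with $a=o(\sqrt n)$, and all graphs with $p=o(1)$ and $p/q$ bounded. In the symmetric model no labels are needed.

**Corollary 1.** Consider the SSBM with $s\to0$ and $L=\emptyset$. For every fixed $\varepsilon>0$, the SDP followed by best-fit simplex rounding misclassifies w.h.p. at most $ne^{-(1-\varepsilon)nI/r}$ nodes. If $a=\alpha\log n$ and $b=\beta\log n$ for constants with $\sqrt\alpha-\sqrt\beta>\sqrt r$, it recovers the communities exactly w.h.p.

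The last condition is the information-theoretic threshold [4, 5]. The force that selects the simplex is weak, however. A tilt changes expected degrees by only $O(b/(a-b))$, which is bounded when $a/b$ is a constant. Such a change can produce any balanced geometry.

**Corollary 2.** (Sample Complexity) Fix $G_1\in\mathcal K$, and consider the tilted model with $t=G_1-\mathrm{Id}$ and $s\to0$.

1. If $Q=o(1/s)$, then $\Gamma\to G_1$ in probability under every querying rule.
2. If $sk\to\infty$, then $\Gamma\to G^\triangle$ in probability.

Thus the scale of labels needed to restore the simplex is $1/s\asymp nb/(a-b)^2$. Uniformly random queries achieve this scale, and no active rule improves on it.

### 5.2 The $s\gtrsim1$ case

Here exact recovery is statistically easy, since $\mathrm{SNR}\gtrsim\sqrt n$. Nevertheless the SDP can lose the distinction between two communities entirely.

**Theorem 3.** (Merging) Consider the SSBM with $r=4$, $L=\emptyset$ and $s\to s_0\in(0,\infty]$. Let $\mathcal M$ be the event that (1) has a unique optimal matrix, equal to $\sigma\sigma^{\mathsf T}$, where $\sigma$ is $+1$ on two communities and $-1$ on the other two. Then
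$$\mathbb P(\mathcal M)\to3\,\mathbb P\left[\lambda_{\min}\begin{pmatrix}Z_1-Z_2&Z_4\\Z_4&Z_1-Z_3\end{pmatrix}>\sqrt{\frac{32}{s_0}}\right]>0,$$
where $Z_1,\dots,Z_4$ are independent standard normals. For $s_0=\infty$ the limit is
$$\frac32\left(1-\frac1{2\pi}\int_0^{2\pi}\sqrt{\frac{1+\sin^2\vartheta}{4+\sin^2\vartheta}}\,d\vartheta\right)\approx0.64.$$

On $\mathcal M$, any rounding that gives equal vectors the same label misclassifies at least half of the nodes. This has positive limiting probability for every fixed $0<q<p\le1/2$, and the probability increases with $s_0$.

**Proof sketch:** We use the standard dual certificate for a rank-one solution [4, 10]. Two Schur complements reduce its positivity to that of a $2\times2$ matrix of edge counts.

**Corollary 3.** (Sample Complexity) Consider the SSBM with $\liminf s>0$.

1. If $Q=o(\sqrt n)$ and $sk^2\to\infty$, then the SDP followed by rounding to the label simplex recovers the communities exactly w.h.p.
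2. If $r\ge4$ and both $s$ and $Q$ are bounded, then under no querying rule does $\Gamma$ converge to $G^\triangle$ in probability.

### 5.3 Sparse vs. Dense Regimes

By Theorem 1(3), each label enters the reduced problem with weight $s$. In sparse graphs many labels are needed to move the geometry. In dense graphs a bounded number can move it by a constant.

The effect is sharpest for $r=4$ and $s\to\infty$. With no labels, half of the nodes are misclassified with limiting probability at least $0.64$. With one label per community, w.h.p. none are. A correction of order $n$ from a few queries, which [1] contemplates below the detection threshold, therefore occurs far above it.

Our results concern fixed $r$, equal community sizes and diverging SNR. They do not determine the geometry near the detection threshold.

## Appendix A. Proofs

### A.1 The estimates (3)

Since $a\le a+(r-1)b\le ra$, we have $\mathrm{SNR}\asymp\mu^2/a=\delta^{-2}$. For $p\le1/2$ we have $I\asymp(p-q)^2/p$, so $NI\asymp\delta^{-2}$. Also $I\le-2\log(1-p)\le3p$, so $NI\le a$. In particular $a\to\infty$.

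If $a>2b$, then $\mu>a/(2r)$, and hence $a/b\le a\le4r^2/\delta^2$. Otherwise $a/b\le2$.

The number $\tau$ is the mean of $y\in[q,p]$ under the weight $1/(y(1-y))$. Therefore
$$1\ge\omega\ge\frac{p-q}{4p\log(p/q)}.$$
The right side is at least $1/8$ if $p\le2q$, and at least $1/(8\log(C/\delta^2))$ otherwise. Both bounds eventually exceed $\sqrt\delta$.

Finally, $1/(Ns)=\nu/\mu^2\le\delta^2$ and $1/N\le r^2/a\le\delta^2$. This proves (3).

If $s$ is bounded below, then $\mu^2=sN\nu\ge nb/C$. In that case
$$\delta^2=(b+r\mu)/\mu^2=O(n^{-1/2}). \tag{10}$$

### A.2 Theorem 1

We use the notation of Lemma 3, by which $\Gamma=G+o_P(1)$.

*Part 1.* We have $\sum_{i\in V_c}|x_i-m_c|^2=N(1-|m_c|^2)=O_P(N\delta)$.

*Part 2.* Put $\Delta=\|G-G^\triangle\|$ and $\rho^2=\sum_c|v_c-u_c|^2$, so that $\Delta\le2\sqrt r\rho$. Note that
$$\langle G-G^\triangle,G^\triangle\rangle=-\zeta^2/(r-1)=o_P(1).$$
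Taking $v'=u$ in (7) therefore gives, w.h.p.,
$$\Delta^2+\tfrac12sk\rho^2\le2\|T\|\Delta+o_P(1).$$
Substituting $\rho^2\ge\Delta^2/(4r)$ and solving for $\Delta$ proves the first claim.

If $sk\to\infty$, the same inequality gives $\rho\le C\|T\|/(sk)+o_P(1)$. This is $o_P(1)$, because $\|T\|=O_P(1+\sqrt s)$ and $\sqrt s\,k\ge\sqrt{sk}$.

*Part 3.* We first find $\tilde G\in\mathcal K$ with $\|\tilde G-G\|\le C\zeta$. Let $P=\mathrm{Id}-J/r$. Since $|(G\mathbf 1)_c|\le\zeta$, we have $PGP=G+O(\zeta)$.

The linear map taking $h\in\mathbb R^r$ to the diagonal of $P\operatorname{diag}(h)P$ has matrix $(1-2/r)\mathrm{Id}+J/r^2$, which is invertible for $r\ge3$. So there is $h=O(\zeta)$ such that $G_2=P(G+\operatorname{diag}h)P$ has unit diagonal. Since $G_2\succeq-|h|_\infty P$ and $G^\triangle\succeq P$, we may take
$$\tilde G=\frac{G_2+|h|_\infty G^\triangle}{1+|h|_\infty}.$$

Next, $\phi$ is convex. Indeed, if $(v,u)$ and $(v',u)$ attain $\phi$ at two matrices, then the vectors $\sqrt\lambda v_c\oplus\sqrt{1-\lambda}v'_c$ and the regular simplex $\sqrt\lambda u_c\oplus\sqrt{1-\lambda}u_c$ realize the convex combination at the averaged cost. So $\Psi$ is strongly convex, and
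$$\|\tilde G-G^\circ\|^2\le\Psi(\tilde G)-\Psi(G^\circ).$$

Any vectors with Gram matrix $G$ are an isometric image of the rows of $G^{1/2}$. Hence
$$s|\phi(\tilde G)-\phi(G)|\le2sQ\|\tilde G^{1/2}-G^{1/2}\|=o_P(1).$$

Apply (7) with $v'$ attaining $\phi(G^\circ)$. Since $D(v)\ge s\phi(G)$ and $D\le4sQ=O(1)$, we get
$$\Psi(G)+\tfrac12\omega Ns\zeta^2\le\Psi(G^\circ)+o_P(1).$$
Combining the last three displays,
$$\|\tilde G-G^\circ\|^2\le C\zeta(1+\|T\|)-\tfrac12\omega Ns\zeta^2+o_P(1)\le\frac{C(1+\|T\|^2)}{\omega Ns}+o_P(1).$$
By (3), the last fraction is $O_P(\delta^{3/2})$. ∎

### A.3 Lemma 1

A tilt changes each cross probability by $O(\delta^2(p-q))$, which is also $o(q)$. So all edge probabilities lie in $[0,p]$, and $\|\mathbb EA-\bar A\|_{\rm op}=O(\delta\sqrt a)$.

(a) The degree $d_i$ of a node satisfies $\mathbb Ee^{d_i}\le e^{(e-1)a}$. Thus, for large $a$,
$$\mathbb E[d_i\mathbf 1\{d_i>10a\}]\le10a\,e^{-10a}e^{(e-1)a}\le e^{-7a}.$$
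This bounds $\mathbb ER$. It also shows that w.h.p. at most $10n/a$ nodes have degree above $10a$.

We now apply Theorem 2.1 of [21], which concerns graphs with independent edges and largest edge probability $a/n$. It states that the following holds with probability at least $1-1/n$. If one reduces arbitrarily the weights of edges incident to any set of at most $10n/a$ nodes, and the resulting matrix $A'$ has maximum degree $d'$, then $\|A'-\mathbb EA\|_{\rm op}\le C(\sqrt a+\sqrt{d'})$. Here $d'\le10a$, which proves (a).

(b) The variables $g_{id}$ with $i\in V_c$ and $d\ne c$ are independent. Each has mean $O(\nu/\mu)=O(\delta\sqrt\nu)$ and variance $(1+o(1))\nu$. Since $\nu\ge1/(2r)$, each has fourth moment $O(\nu^2)$. Chebyshev's and Markov's inequalities give the two claims.

(c) We have $\kappa\asymp nb/\mu\ge n/a$, so $R=o_P(\kappa)$ by (a). Also $\mathbb E|g_i|_1^6\le Ca^3$. The expectation of the sum is therefore at most
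$$\frac{Cna^3}{\delta\mu^5}\le C\kappa\,\delta^3\frac ab\le C\kappa\delta.\qquad∎$$

### A.4 Lemma 2

Let $h_i=\sum_dg_{id}v_d$. Substituting $x_i=v_{c(i)}+y_i$ gives
$$\langle W,X\rangle=w_0+2\kappa\langle T,G\rangle+2\sum_i\langle h_i,y_i\rangle+\sum_{i,j}W_{ij}\langle y_i,y_j\rangle.$$
On $\Omega$, the last sum is at most $C_0\delta\mu\sum_i|y_i|^2+8R$ in absolute value.

The component of $h_i$ orthogonal to $v_{c(i)}$ is $\mu z_i$. Moreover, $2\langle v_{c(i)},y_i\rangle=-|y_i|^2$ because $x_i$ and $v_{c(i)}$ are unit vectors. Hence
$$2\langle h_i,y_i\rangle=2\mu\langle z_i,y_i\rangle-\langle h_i,v_{c(i)}\rangle|y_i|^2.$$
Since $|y_i|^2\le4$, Lemma 1(c) bounds the total of the last terms by
$$\sum_i|g_i|_1|y_i|^2\le\delta^{1/5}\mu\sum_i|y_i|^2+o_P(\kappa).$$
This proves (4).

We have $|v_d-G_{cd}v_c|^2=1-G_{cd}^2$ and $\sum_{c\ne d}(1-G_{cd}^2)=r^2-\|G\|^2$. So (5) follows from Lemma 1(b).

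The same lemma gives $\sum_i|z_i|^4=O_P(N\nu^2/\mu^4)$. The first term of (6) is thus $O_P(\kappa\delta^2)$. By Cauchy–Schwarz, the second is $O_P(\kappa\sqrt{Q/N})$. Finally $|\sum_iz_i|\le C\kappa\|T\|/\mu$, so the third is at most $C\kappa\|T\|^2/(Ns)=O_P(\kappa\delta^2)$. ∎

### A.5 Lemma 3

*Rough bounds.* Every feasible $X$ satisfies
$$|\langle W,X\rangle|\le n\|W'\|_{\rm op}+2R=O_P(N\mu\delta).$$
Comparing a maximizer with the feasible point $x_i=u_{c(i)}$ in (2) gives
$$\sum_c(1-|m_c|^2)+\omega\Big|\sum_cm_c\Big|^2=O_P(\delta).$$
So $\ell_c:=1-|m_c|=O_P(\delta)$. Since $\omega\ge\sqrt\delta$, we also get $\zeta\le|\sum_cm_c|+\sum_c\ell_c=o_P(1)$.

Put $H_0=w_0+\kappa(r^2+\|T\|^2)$.

*Upper bound.* We have $\sum_{i\in V_c}|y_i|^2=2N\ell_c$. Consequently
$$N\sum_c(1-|m_c|^2)=(1-o_P(1))\sum_i|y_i|^2,$$
$$N\Big|\sum_cm_c\Big|^2\ge\tfrac12N\zeta^2-N\Big(\sum_c\ell_c\Big)^2=\tfrac12N\zeta^2-o_P(1)\sum_i|y_i|^2.$$
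By (2) and (4), for some $\epsilon'=o_P(1)$,
$$H(x)\le w_0+2\kappa\langle T,G\rangle+\mu\sum_i\big(2\langle z_i,y_i\rangle-(1-\epsilon')|y_i|^2\big)-\tfrac12\omega N\mu\zeta^2+\epsilon'\kappa.$$
For $i\notin L$, the summand is at most $|z_i|^2/(1-\epsilon')$. On $L$ we have $\mu\sum_{i\in L}|y_i|^2=\kappa D(v)$. By (6) and Cauchy–Schwarz, the cross terms on $L$ total $o_P(1)\kappa(1+D(v))$. Using (5) and $\mu=\kappa s$,
$$\frac{H(x)-H_0}{\kappa}\le-\|G-T\|^2-(1-o_P(1))D(v)-\tfrac12\omega Ns\zeta^2+o_P(1). \tag{11}$$

*Lower bound.* Now define $z_i$ from $v'$. Take the feasible point
$$x_i'=\frac{v'_{c(i)}+z_i}{|v'_{c(i)}+z_i|}\quad(i\notin L),\qquad x_i'=u_{c(i)}\quad(i\in L),$$
with centroids $m'_c$, and put $y_i=x'_i-v'_{c(i)}$. Since $z_i\perp v'_{c(i)}$, for $i\notin L$ we have
$$|y_i-z_i|=\sqrt{1+|z_i|^2}-1\le|z_i|^2/2.$$
Write $D'=D(v')$. By (6),
$$\mu\sum_{i\notin L}|y_i-z_i|^2=o_P(\kappa),\qquad \mu\sum_{i\in L}|y_i-z_i|^2\le\kappa D'+o_P(1)\kappa(1+D'). \tag{12}$$
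Together with (5), this gives $\mu\sum_i|y_i|^2=O_P(1)\kappa(1+D')$.

A centroid minimizes total squared distance, so $N\sum_c(1-|m_c'|^2)\le\sum_i|y_i|^2$. Since $\sum_cv'_c=0$, we also have $N\sum_cm'_c=\sum_iy_i$. By Cauchy–Schwarz,
$$N\mu\Big|\sum_cm_c'\Big|^2\le\frac{3\mu}N\Big|\sum_iz_i\Big|^2+3r\mu\sum_{i\notin L}|y_i-z_i|^2+\frac{3Q\mu}N\sum_{i\in L}|y_i-z_i|^2.$$
By (6), (12) and $Q=o(N)$, this is $o_P(1)\kappa(1+D')$.

Insert these bounds into (2) and (4), and use $2\langle z_i,y_i\rangle-|y_i|^2=|z_i|^2-|y_i-z_i|^2$. With (5) and (12) we obtain
$$\frac{H(x')-H_0}\kappa\ge-\|G'-T\|^2-(1+o_P(1))D'-o_P(1).$$
Since $H(x')\le H(x)$, this and (11) prove (7). ∎

### A.6 Theorem 2

*The simplex.* By Theorem 1(1), the $K$-means centers have cost $o_P(n)$. Averaging the triangle inequality over $V_c$ shows that each $m_c$ is within $o_P(1)$ of a center. Since $\Gamma\to G^\triangle$, these $r$ centers are distinct and their Gram matrix tends to $G^\triangle$. By continuity of the matrix square root, some regular simplex is within $o_P(1)$ of them. Hence so is the closest one.

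*Optimality equations.* For $i\notin L$, the vector $x_i$ maximizes $\langle f_i,\cdot\rangle$ on the sphere, where $f_i=\sum_{j\ne i}(A_{ij}-\tau)x_j$. Thus $f_i=|f_i|x_i$, and $F_i:=(f_i+(p-\tau)x_i)/\mu$ is a positive multiple of $x_i$. Substituting $A=\bar A+W$ gives
$$x_i=\frac{F_i}{|F_i|},\qquad F_i=\hat\theta_{c(i)}+\frac1\mu\sum_jW_{ij}x_j,\qquad \hat\theta_c=m_c-\omega\sum_dm_d.$$

Rotate the solution so that all $m_c$ lie in $\mathbb R^{2r}$ and the rounding simplex is a fixed simplex in $\mathbb R^{2r}$. In the rest of this proof, $u$ denotes that simplex. For some deterministic $\varepsilon_n\to0$, w.h.p. $|\hat\theta_c-u_c|\le\varepsilon_n$ for all $c$.

Let $\mathcal N$ be a net of this product of balls, with mesh $\rho=e^{-NI}$ and size at most $(3/\rho)^{2r^2}$. Choose $\eta$ with $C\eta\log(1/\eta)\le\varepsilon/4$. By Lemma 4 and Markov's inequality, w.h.p. $\Omega$ holds and the set $B$ of bad nodes satisfies
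$$|B|\le ne^{-(1-\varepsilon/2)NI}.$$

*Comparison.* Choose $\theta\in\mathcal N$ with $|\theta_c-\hat\theta_c|\le\rho$ for all $c$. Define
$$\Delta_i=\hat\theta_{c(i)}-\theta_{c(i)}+\frac1\mu\sum_jW'_{ij}(x_j-x_j^\theta).$$
For $i\notin B\cup L$, the $i$th rows of $W$ and $W'$ agree, so $\Delta_i=F_i-F_i^\theta$. Also $|F_i^\theta|>2\eta$, so $x_i^\theta=F_i^\theta/|F_i^\theta|$ and
$$|x_i-x_i^\theta|\le2|\Delta_i|/|F_i^\theta|\le|\Delta_i|/\eta.$$
For the other nodes we use $|x_i-x_i^\theta|\le2$. In the $\ell_2$ norm over nodes,
$$\|\Delta\|\le\rho\sqrt n+C_0\delta\|x-x^\theta\|,\qquad \|x-x^\theta\|\le2\sqrt{|B|+|L|}+\|\Delta\|/\eta.$$
Since $C_0\delta/\eta\le1/2$, it follows that
$$\|\Delta\|\le2\rho\sqrt n+4C_0\delta\sqrt{|B|+|L|}.$$

A misclassified node outside $B\cup L$ has $\langle F_i,u_{c(i)}-u_d\rangle\le0$ for some $d\ne c(i)$. As it is not bad, $|\Delta_i|\ge2\eta$. The number of errors is therefore at most
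$$|B|+\frac{\|\Delta\|^2}{4\eta^2}\le|B|+\frac C{\eta^2}\big(\rho^2n+\delta^2|B|+\delta^2|L|\big).$$
For large $n$ this is bounded by (8). ∎

### A.7 Lemma 4

Fix $i\in V_c$. By symmetry and Lemma 1(a), an edge at $i$ is deleted with probability at most $2e^{-7a}\le e^{-NI}$. Let $\mathcal E$ be the event that $\Omega$ holds and no edge at $i$ is deleted.

Let $n_d$ be the number of neighbors of $i$ in $V_d$. Note that $\mu+g_{ic}-g_{id}=n_c-n_d+p$ for $d\neq c$. So on $\mathcal E$,
$$\langle F_i^\theta,u_c-u_d\rangle\ge\frac r{r-1}\cdot\frac{n_c-n_d}\mu-2\varepsilon_n-\frac2\mu\Big|\sum_jW_{ij}(x_j^\theta-u_{c(j)})\Big|. \tag{13}$$

*Leaving out $i$.* Remove node $i$, apply the deletion rule to the remaining graph, and subtract the corresponding submatrix of $\bar A$. Call the result $W^{(i)}$. If $\|W^{(i)}\|_{\rm op}\le C_0\sqrt a$, let $\tilde x^\theta$ solve (9) on the remaining nodes with this matrix. Otherwise put $\tilde x_j^\theta=u_{c(j)}$.

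Then $\tilde x^\theta$ is independent of row $i$ of $A$. Since $\chi(u_d)=u_d$, it always satisfies
$$\sum_{j\ne i}|\tilde x_j^\theta-u_{c(j)}|^2\le n(\varepsilon_n+C_0\delta)^2/\eta^2=o(n).$$

On $\mathcal E$, every neighbor of $i$ has degree at most $10a$. So removing $i$ does not change which other nodes have high degree, and $W^{(i)}$ is a principal submatrix of $W'$. Subtracting the two systems on the nodes $j\ne i$ gives
$$\|x^\theta-\tilde x^\theta\|\le\frac{C_0\delta}\eta\big(\|x^\theta-\tilde x^\theta\|+1\big).$$
Thus this norm is $o(1)$. On $\mathcal E$, row $i$ of $W$ has norm at most $C_0\delta\mu$. We may therefore replace $x^\theta$ by $\tilde x^\theta$ in (13), at a cost of $o(1)$.

*The remainder.* Condition on the graph without $i$. Let $y_j$ be a fixed coordinate of $\tilde x_j^\theta-u_{c(j)}$, so that $|y_j|\le2$ and $\sum_jy_j^2=o(n)$. For a constant $K$, put $\lambda=K\mu/a\le K$. Then
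$$\mathbb E\exp\Big(\pm\lambda\sum_jW_{ij}y_j\Big)\le\exp\Big(p\sum_j(e^{\pm\lambda y_j}-1\mp\lambda y_j)\Big)\le\exp\Big(p\lambda^2e^{2K}\sum_jy_j^2\Big)=e^{o(\delta^{-2})}.$$
It follows that
$$\mathbb P\Big(\Big|\sum_jW_{ij}y_j\Big|>\frac{\eta\mu}{\sqrt{2r}}\Big)\le2\exp\Big(-\Big(\frac{K\eta}{\sqrt{2r}}-o(1)\Big)\delta^{-2}\Big).$$
Take $K$ large, and sum over the $2r$ coordinates and all $\theta\in\mathcal N$. On $\mathcal E$, outside an event of probability $e^{-NI}$, the last term of (13) then has size at most $2\eta+o(1)$ for every $\theta$. In that case $i$ can be bad only if $n_c-n_d\le8\eta\mu$ for some $d\ne c$.

*The main term.* For $\lambda\ge0$, the Chernoff bound gives
$$\mathbb P(n_c-n_d\le8\eta\mu)\le2e^{8\eta\lambda\mu-N\psi(\lambda)},\qquad \psi(\lambda)=-\log(1-p+pe^{-\lambda})-\log(1-q+qe^\lambda).$$
We have $\psi(\lambda^*)=I$ at $\lambda^*=\frac12\log\frac{p(1-q)}{q(1-p)}\le\log\frac pq$. Also $\psi'(\lambda)\le2pe^{-\lambda}$. Take $\lambda=\min(\lambda^*,\log\frac1\eta)$.

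If $\lambda<\lambda^*$, then $p>2q$, so $I\asymp p$ and $\psi(\lambda)\ge I-2p\eta$. In all cases, then, $\psi(\lambda)\ge(1-C\eta)I$.

Moreover $\lambda\mu\le C\log(1/\eta)NI$. When $p\le2q$ this follows from $\lambda\le2(p-q)/p$, and when $p>2q$ it follows from $\mu\le CNI$.

Adding the probabilities proves the lemma, since constant factors are absorbed as $NI\to\infty$. ∎

### A.8 Corollaries 1 and 2

In Corollary 1 we have $T=o_P(1)$, so Theorem 1(2) gives $\Gamma\to G^\triangle$ and Theorem 2 applies. For logarithmic degrees, $nI/r=(1+o(1))(\sqrt\alpha-\sqrt\beta)^2\log n/r$. The bound (8) is then below one for small $\varepsilon$.

In Corollary 2 we have $T\to t$ in probability, and $\|G-t\|^2=\|G-G_1\|^2+r$ on $\mathcal K$. If $sQ\to0$, then $s\phi\le4sQ\to0$, so $G^\circ\to G_1$ and Theorem 1(3) proves the first claim. The second claim follows from Theorem 1(2). ∎

### A.9 Theorem 3

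The three pairings give disjoint events of equal probability. We treat the one where $\sigma$ takes the values $(\sigma_1,\dots,\sigma_4)=(1,1,-1,-1)$ on the four communities.

*The certificate.* Let $\Pi$ be the orthogonal projection onto vectors that are constant on communities. Define
$$E=\operatorname{diag}\big(\sigma_{c(i)}(W\sigma)_i\big)-W,\qquad S=\mu(\mathrm{Id}-\Pi)+(\tau-q)J+E.$$
Then $S+(A-\tau J)$ is diagonal and $S\sigma=0$, and these two properties determine $S$. For every feasible $X$,
$$\langle A-\tau J,\sigma\sigma^{\mathsf T}-X\rangle=\langle S,X\rangle.$$
So if $S\succeq0$ and its kernel is spanned by $\sigma$, then $\sigma\sigma^{\mathsf T}$ is the unique optimum. Conversely, if $\sigma\sigma^{\mathsf T}$ is optimal, strong duality and complementary slackness give $S\succeq0$.

By (3) and (10), $a\ge\sqrt n/C$. Hence $W=W'$ w.h.p., and Bernstein's inequality gives $\max_i|g_i|_1=O_P(\sqrt{a\log n})$. Therefore
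$$\|E\|_{\rm op}=O_P(\mu\delta\sqrt{\log n})=o_P(\mu).$$

*First Schur complement.* On the range of $\mathrm{Id}-\Pi$, the form $S$ is $(1+o_P(1))\mu$ times the identity. Parametrize the range of $\Pi$ by $f_i=\sigma_c\gamma_c$ for $i\in V_c$, with $\gamma\in\mathbb R^4$. The Schur complement is
$$f^{\mathsf T}Sf-(1+o_P(1))|(\mathrm{Id}-\Pi)Ef|^2/\mu.$$
For $i\in V_c$,
$$(Ef)_i=\sum_{d\ne c}\sigma_dg_{id}(\gamma_c-\gamma_d).$$
Using $\sum_{i\in V_c}g_{id}=2\kappa T_{cd}$, Lemma 1(b) and (3), we find
$$f^{\mathsf T}Ef=\kappa\sum_{c\ne d}\sigma_c\sigma_dT_{cd}(\gamma_c-\gamma_d)^2,$$
$$\frac{|Ef|^2}\mu=\kappa\sum_{c\ne d}(\gamma_c-\gamma_d)^2+o_P(\kappa)|\gamma|^2,\qquad \frac{|\Pi Ef|^2}\mu\le\frac{C\kappa\|T\|^2}{Ns}|\gamma|^2=o_P(\kappa)|\gamma|^2.$$
After division by $\kappa$, the Schur complement is
$$\omega Ns\Big(\sum_c\sigma_c\gamma_c\Big)^2+\sum_{c\ne d}(\sigma_c\sigma_dT_{cd}-1)(\gamma_c-\gamma_d)^2+o_P(1)|\gamma|^2. \tag{14}$$

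*Second Schur complement.* The direction $\gamma=\mathbf 1$ is the known kernel vector $\sigma$. Write the vectors orthogonal to it as
$$\gamma=h(1,1,-1,-1)+\alpha(1,-1,1,-1)+\beta(1,-1,-1,1).$$
In (14), the coefficient of $h^2$ is $(16+o_P(1))\omega Ns$, and the cross terms involving $h$ have coefficients $O_P(1+\sqrt s)$. Eliminating $h$ changes the remaining form by $O_P((1+s)/(\omega Ns))=o_P(1)$.

Expanding (14) at $h=0$, the form that remains in $(\alpha,\beta)$ has matrix $8B_n$, where
$$B_n=\begin{pmatrix}T_{12}+T_{34}-T_{14}-T_{23}&T_{12}-T_{34}\\T_{12}-T_{34}&T_{12}+T_{34}-T_{13}-T_{24}\end{pmatrix}-4\,\mathrm{Id}+o_P(1).$$
Both eliminated blocks are positive definite w.h.p. On that event, $B_n\succ0$ is sufficient for unique optimality of $\sigma\sigma^{\mathsf T}$, and $B_n\succeq0$ is necessary.

*The limit.* Recall that $T=\frac{\sqrt s}2\xi$. By the central limit theorem,
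$$\tfrac1{\sqrt2}\big(\xi_{12}+\xi_{34},\ \xi_{14}+\xi_{23},\ \xi_{13}+\xi_{24},\ \xi_{12}-\xi_{34}\big)\ \Rightarrow\ (Z_1,Z_2,Z_3,Z_4).$$
So $\sqrt{2/s}\,B_n$ converges in law to the Gaussian matrix of the theorem minus $\sqrt{32/s_0}\,\mathrm{Id}$. The smallest eigenvalue of that Gaussian matrix is $Z_1$ plus an independent variable, so it has no atoms. This proves the limit formula.

For $s_0=\infty$, the event in the formula can be written as $\sqrt3Y_1>\sqrt{Y_2^2+2Y_3^2}$, with independent standard normals $Y_1,Y_2,Y_3$. Given the angle $\vartheta$ of $(Y_2,Y_3)$, the ratio $Y_1/|Y|$ is uniform on $[-1,1]$. The event says that this ratio exceeds $\sqrt{(1+\sin^2\vartheta)/(4+\sin^2\vartheta)}$. Averaging over $\vartheta$ gives the stated integral. ∎

### A.10 Corollary 3

For the first claim, $sk=\sqrt{s\cdot sk^2}\to\infty$. By Theorem 1(2), Theorem 2 applies to the label simplex. By (3) and (10), both $NI$ and SNR are at least $\sqrt n/C$. The bound (8) therefore tends to zero.

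For the second claim, choose $G_1\in\mathcal K$ with $G_1\ne G^\triangle$, which is possible for $r\ge4$. Uniformly over $G\in\mathcal K$ and over the labeled sets,
$$\Psi(G)-\Psi(G_1)\ge2\langle T,G_1-G\rangle-r^2-4sQ.$$
Fix a large constant $\lambda$, and suppose that $\|T-\lambda(G_1-G^\triangle)\|\le1$. Then the right side is positive whenever $\|G-G^\triangle\|\le\frac12\|G_1-G^\triangle\|$, so $G^\circ$ lies outside this ball. By the central limit theorem, the assumed event has probability bounded away from zero. Theorem 1(3) completes the proof. ∎
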